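\documentclass[11pt,a4paper]{article}
\usepackage[a4paper, top=2cm, bottom=2cm, left=1.8cm, right=1.8cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\hK}{\widehat K_n}
\newcommand{\hG}{\widehat G_n}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\bM}{\mathbf{M}}

\title{Model-Based Clustering of a Continuum of Event Sequences:\\ A Growth Law for the Number of Selected Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Football possessions can be clustered by fitting a finite mixture of marked point processes with an absorbing mark and choosing the number of components by BIC. We determine what this procedure returns when styles of play form a continuum. For every mixing distribution and every analytic family of components on a compact parameter set, we prove that BIC selects, to first order, the smallest number of components that approximates the true density to Hellinger accuracy $n^{-1/2+o(1)}$. For possessions, we bound this number on both sides by numerical ranks of moment matrices of the mixing distribution. It follows that an analytic continuum of dimension $r$ almost surely produces a number of clusters of exact order $(\log n)^r$. For a continuum of ball retention probabilities we obtain the limiting constant, which is a ratio of elliptic integrals. The selected mixture estimates the law of a possession at a nearly parametric rate, and the distribution of styles at the minimax rate $1/\log n$.
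\end{abstract}

\noindent\textbf{Keywords:} BIC, clustering, event data, Markov chains, mixture models, moment matrices

\section{Introduction}

Analysts in team sports summarize thousands of possessions by a few types, which serve to describe an opponent and to build training scenarios. \citet{source} obtain such types from football event data. They describe a possession by the nature, the time and the location of its events until the ball is lost, and they find four clusters among 2623 possessions. Two of these clusters lie between the other two, which the authors read as a sign that tactics may vary continuously. If this reading is right, the population has no true number of clusters, and the meaning of the number four is unclear.

The difficulty is common to model-based clustering. The number of components of a finite mixture is usually chosen by the Bayesian Information Criterion (BIC), and each component is then interpreted as a group. Yet components can also appear only to approximate a distribution that has no groups (see \citealp{bauer} for growth curves and \citealp{hennig} for a discussion). In this paper, we ask how many components BIC selects from $n$ observations when the mixing distribution is arbitrary, and what they estimate.

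Most of the theory of order selection assumes a finite mixture and proves that its order is recovered \citep{keribin,gvh,nguyen}. For an infinite mixture, \citet{leroux} shows that the selected order tends to infinity, and \citet{cai} prove a related statement for Bayesian posteriors. Neither gives a rate. Oracle inequalities \citep{barron,maugis} bound the risk of the fitted density. They charge each component a cost of the same order as the BIC penalty, so they do not locate the selected order. For univariate Gaussian mixtures, \citet{pw} bound the number of atoms of the unpenalized maximum likelihood estimator, and \citet{mwy} study how many components are needed to approximate a given mixture. These last two works are the closest to ours. To our knowledge, the growth rate of the order selected by BIC under a continuous mixing distribution has not been determined, even for Gaussian components.

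We obtain this rate in two stages. First, for any analytic family, we reduce the behavior of BIC to a deterministic approximation problem (Theorem~\ref{th:oracle}). The reduction loses only a factor $1+o(1)$ and needs no upper bound on the order. Second, we solve the approximation problem for possessions. Here the absorbing mark is essential. A sample of size $n$ contains possessions with a number of events of order $\log n$, and these reveal the moments of the mixing distribution up to a degree of the same order. As a result, BIC measures the numerical rank of a moment matrix (Theorem~\ref{th:rank}), and its growth exponent is the dimension of the continuum (Theorem~\ref{th:dim}). Exact constants follow for a one-dimensional continuum of possessions (Theorem~\ref{th:const}) and for Gaussian location mixtures (Corollary~\ref{cor:gauss}).

Section~\ref{sec:model} defines the model and states its properties. Section~\ref{sec:mle} studies penalized maximum likelihood in a general analytic family. Section~\ref{sec:growth} gives the growth laws and their interpretation, and Section~\ref{sec:concl} discusses what remains open. All proofs are in Appendix~\ref{sec:proofs}.

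\section{Continuous mixtures of marked point processes with absorbing mark}\label{sec:model}

\subsection{Random variables describing a possession}

We use the components of \citet{source}. A possession starts with an event of type $S_0=0$ at a location $U_0$ of the pitch $[0,120]\times[0,80]$. The law of $U_0$ is fixed and does not depend on the parameters. Event $j\geq1$ has a type $S_j$, occurs a time $T_j>0$ after event $j-1$, and is located at $U_j$. Types $1,\dots,E$ are transient. The possession stops at the first index $M$ with $S_M=E+1$. The density of a possession $x$ is
\begin{equation}\label{eq:model}
f_\theta(x)=\prod_{j=1}^{M}\Big\{\Gamma[s_{j-1},s_j]\;\gamma(t_j;\rho_{s_j,1},\rho_{s_j,2})\prod_{h=1}^2\phi_h\big(u_{j,h};u_{j-1,h},\eta_{h,s_j}^2t_j\big)\Big\}.
\end{equation}
Here $\Gamma$ is a stochastic matrix with positive entries, rows $0,\dots,E$ and columns $1,\dots,E+1$. The function $\gamma$ is the gamma density with the given shape and scale. The function $\phi_h(\cdot;u,v)$ is the Gaussian density with mean $u$ and variance $v$, truncated to side $h$ of the pitch. The parameter $\theta=(\Gamma,\rho,\eta)$ has $p=(E+1)(E+4)$ free coordinates, and we restrict it to a compact set $\Theta$.

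\subsection{Mixture model with an arbitrary mixing distribution}

For a probability measure $G$ on $\Theta$, let $f_G=\int f_\theta\,dG(\theta)$. We observe independent possessions $X_1,X_2,\dots$ with density
\[
g=f_{G_0},
\]
where $G_0$ is any probability measure on $\Theta$. The set of probability measures on $\Theta$ with at most $K$ atoms is denoted by $\cG_K$. The Hellinger distance is defined by $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

Only part of $\theta$ acts repeatedly along a possession. We call this part the \emph{style} $\vartheta=\vartheta(\theta)$. It consists of the time and space parameters of the types $1,\dots,E$ and of the cycle probabilities
\begin{equation}\label{eq:cycles}
\Gamma[1,1],\qquad \Gamma[1,e]\Gamma[e,1],\qquad \Gamma[1,e]\Gamma[e,e']\Gamma[e',1]\qquad(2\leq e,e'\leq E).
\end{equation}
Its dimension is $d=E^2+3E+1$. We write $\vartheta^+$ for the style together with the four time and space parameters of the terminal type $E+1$. The laws of $\vartheta$ and $\vartheta^+$ under $G_0$ are denoted by $Q_0$ and $Q_0^+$. A possession with $M=1$ contains no transient event, so its density does not involve the style. For estimation we therefore use $G^\flat$, the conditional law of $\vartheta$ given $M\geq2$ when $\theta$ is drawn from $G$.

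\subsection{Model properties}

The results of Section~\ref{sec:mle} use only the following property of the components.

\begin{assumption}\label{ass:an}
The set $\Theta\subset\R^p$ is compact and the densities $f_\theta$ are positive. Each point of $\Theta$ is the center of a complex polydisc on which $\theta\mapsto f_\theta(x)$ is holomorphic for every $x$, and on which $|f_\theta|$ is bounded by an integrable function.
\end{assumption}

It holds, for instance, for an exponential family when $\Theta$ lies in the interior of the natural parameter space. It involves no identifiability condition.

\begin{lemma}\label{lem:an}
Model \eqref{eq:model} satisfies Assumption~\ref{ass:an}.
\end{lemma}

The next lemma shows that the law of a possession determines the moments of the style, at a cost that is exponential in their degree. The moments are read on paths made of repeated loops, a device that goes back to \citet{df}. We write $W_1$ for the Wasserstein distance of order one.

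\begin{lemma}\label{lem:loops}
In model \eqref{eq:model}, there are a positive $C^1$ function $\beta(\vartheta)$, an analytic map $\xi(\vartheta)\in\R^J$ with an analytic left inverse near $\xi(\vartheta(\Theta))$, and a constant $C$ with the following properties. If $\|f_G-f_{G'}\|_1\leq\varepsilon\leq1/2$, then
\begin{equation}\label{eq:mom}
\Big|\int\Gamma[0,1]\,\beta(\vartheta)\,\xi(\vartheta)^\alpha\,d(G-G')\Big|\leq C^{1+|\alpha|}\sqrt\varepsilon\qquad\text{for all }\alpha\in\mathbb N^J,
\end{equation}
and
\begin{equation}\label{eq:w1}
W_1(G^\flat,G'^\flat)\leq C/\log(1/\varepsilon).
\end{equation}
\end{lemma}

We now define the quantity that governs the number of clusters. Let $Q$ be a probability measure on a compact set $\mathcal S\subset\R^q$. After a fixed rescaling, we may assume that $\mathcal S\subset[-1/2,1/2]^q$. The moment matrix
\[
\bM_Q=\Big(\int y^{\alpha+\alpha'}dQ(y)\Big)_{\alpha,\alpha'\in\mathbb N^q}
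\]
is then a positive semidefinite operator of finite trace on $\ell^2$. If $Q$ has finite support, its rank is the number of atoms (see \citealp{lindsay}). In general, we define the \emph{numerical rank}
\[
\rk_Q(t)=\text{number of eigenvalues of }\bM_Q\text{ larger than }e^{-t}.
\]
By the third part of the following lemma, its growth does not depend on the choice of analytic coordinates.

\begin{lemma}\label{lem:rank}
The following statements hold for all $t\geq1$, with constants that do not depend on $Q$ or $t$.
\begin{enumerate}
\item We have $1\leq\rk_Q(t)\leq Ct^q$.
\item If $F$ is an analytic map from a neighborhood of $\mathcal S$ to a Banach space, there is a measurable map $\widetilde F$ with values in a subspace of dimension at most $C\rk_Q(Ct)$ such that $\int\|F-\widetilde F\|^2dQ\leq e^{-t}$.
\item If $Q'$ is the image of $Q$ by a map that is analytic near $\mathcal S$, then $\rk_{Q'}(t)\leq C\rk_Q(Ct)$.
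\end{enumerate}
\end{lemma}

\subsection{Connection to the approach of \citet{source}}

The model of \citet{source} is the case where $G_0$ has finite support. Their application has $E=13$, hence $p=238$ and $d=209$. We keep their components, their treatment of possessions as independent, and their selection criterion. We add the compactness of $\Theta$. Some such constraint is necessary: with two components, the likelihood becomes unbounded when one gamma distribution concentrates at the last inter-event time of a single possession.

\section{Penalized maximum likelihood inference}\label{sec:mle}

In this section the components form any family that satisfies Assumption~\ref{ass:an}. Let $\ell_n(G)=\sum_{i=1}^n\log f_G(X_i)$, and let $(\hK,\hG)$ be any maximizer of
\[
\ell_n(G)-a_nK\qquad\text{over all }K\geq1\text{ and }G\in\cG_K.
\]

\begin{assumption}\label{ass:pen}
The penalty $a_n>0$ may be random. Almost surely, $a_n/\log\log n\to\infty$ and $\log a_n/\log n\to0$.
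\end{assumption}

BIC corresponds to $a_n=\frac{p+1}{2}\log n$. \citet{source} replace $n$ in this formula by the total number of transitions $n_{\rm tot}$. Both versions satisfy Assumption~\ref{ass:pen}, because $n_{\rm tot}/n\to\Ex M<\infty$, and we call both of them BIC.

The main tool is a likelihood inequality that is uniform in the order and in the true mixing distribution. It shows that fitting noise gains at most a multiple of $\log\log n$ per component. \citet{gvh} prove a bound of this order for finite location mixtures, using their local geometry near the true atoms. Since $G_0$ may have no atoms, our proof counts sign patterns of polynomials instead.

\begin{lemma}\label{lem:lr}
Under Assumption~\ref{ass:an}, there are constants $C$ and $N_0$, depending only on the family, such that the following holds for every $G_0$ and $N\geq N_0$. With probability at least $1-C(\log N)^{-3}$,
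\[
\ell_n(G)-\ell_n(G_0)\leq CK\log\log N-\frac{N}{64}H^2(f_G,g)
\]
for all $n\in[N/2,N]$, all $K\geq1$ and all $G\in\cG_K$.
\end{lemma}

The selected order can now be compared with the deterministic quantity
\[
K^*(\varepsilon)=\min\{K:\ H(f_G,g)\leq\varepsilon\text{ for some }G\in\cG_K\}.
\]

\begin{theorem}\label{th:oracle}
Suppose that Assumptions~\ref{ass:an} and~\ref{ass:pen} hold. For every $G_0$ and every $\delta\in(0,1/2)$, almost surely, for all large $n$,
\[
K^*(n^{-1/2+\delta})\leq\hK\leq(1+\delta)\,K^*(n^{-1/2-\delta})
\qquad\text{and}\qquad
H^2(f_{\hG},g)\leq C\,\frac{a_nK^*(n^{-1/2-\delta})}{n}.
\]
Moreover, $K^*(n^{-1/2-\delta})\leq C(\log n)^p$.
\end{theorem}

If $g$ is a finite mixture, then $K^*(\varepsilon)$ equals its order for small $\varepsilon$, and the theorem reduces to consistency. Our interest is in the other case.

\section{Analysis of the number of selected clusters}\label{sec:growth}

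Throughout this section Assumption~\ref{ass:pen} holds. Except in Corollary~\ref{cor:gauss}, the components are those of \eqref{eq:model}. The fitted components range over the whole of $\Theta$, whatever the support of $G_0$.

\subsection{Growth law and dimension of the continuum}

\begin{theorem}\label{th:rank}
There are constants $c,C>0$ such that, for every $G_0$, almost surely, for all large $n$,
\[
c\,\rk_{Q_0}(c\log n)\leq\hK\leq C\,\rk_{Q_0^+}(C\log n).
\]
\end{theorem}

Suppose that, on the support of $G_0$, the four terminal parameters are constant or are an analytic function of the style. Lemma~\ref{lem:rank} then allows $Q_0^+$ to be replaced by $Q_0$. In that case the upper and lower limits of $\log\hK/\log\log n$ are those of $\log\rk_{Q_0}(t)/\log t$, however irregular $Q_0$ may be.

We say that $G_0$ is a \emph{continuum of dimension $r\geq1$} if two conditions hold. First, $G_0$ is the image of a compactly supported probability measure $Q$ on $\R^r$ by a map $\Psi$ that is analytic near the support of $Q$. Second, the absolutely continuous part of $Q$ gives positive mass to the set where the Jacobian of $\vartheta\circ\Psi$ has rank $r$. Thus $r$ latent traits drive the parameters of a possession, and all of them affect its style. The support may have several pieces, and $G_0$ may also have atoms.

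\begin{theorem}\label{th:dim}
\begin{enumerate}
\item If $G_0$ is a continuum of dimension $r$, there are constants $c,C>0$ such that, almost surely, for all large $n$,
\[
c\,(\log n)^r\leq\hK\leq C\,(\log n)^r
\qquad\text{and}\qquad
H^2(f_{\hG},g)\leq C\,\frac{a_n(\log n)^r}{n}.
\]
In particular, $\log\hK/\log\log n\to r$ almost surely.
\item Suppose that $\Theta$ has nonempty interior. For every real $s\in(0,d]$, there is a discrete $G_0$ such that, almost surely, $c(\log n)^s\leq\hK\leq C(\log n)^s$ for all large $n$.
\end{enumerate}
\end{theorem}

The second statement shows that, for general $G_0$, the numerical rank in Theorem~\ref{th:rank} cannot be replaced by a count of latent traits.

\subsection{Exact constants in dimension one}

Consider possessions that differ only by the probability $y$ of keeping the ball after an event of type $1$, such as a pass. That is, all parameters are fixed except
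\begin{equation}\label{eq:curve}
\Gamma[1,e]=y\,q_e\quad(1\leq e\leq E),\qquad\Gamma[1,E+1]=1-y,
\end{equation}
where $q$ is a fixed probability vector. Let $\sigma(\theta)$ be the probability that an event of type $1$ is followed, sooner or later, by another one in the same possession. Along \eqref{eq:curve} we have $\sigma=\kappa y$ for a constant $\kappa\in(0,1]$. Let $\mathcal K(k)=\int_0^{\pi/2}(1-k^2\sin^2u)^{-1/2}du$ be the complete elliptic integral of the first kind.

\begin{theorem}\label{th:const}
Suppose that $G_0$ is carried by the curve \eqref{eq:curve}. Suppose that the law of $\sigma$ has support $[a,b]$, with $0<a<b<1$, and has a density that is bounded away from zero on $[a,b]$. Then, almost surely,
\[
\lim_{n\to\infty}\frac{\hK}{\log n}=\frac{\mathcal K(k)}{2\pi\,\mathcal K(\sqrt{1-k^2})},\qquad\text{where }k=\frac{b-a}{(1-a)\sqrt b}.
\]
\end{theorem}

The limit depends only on the two ends of the continuum. It does not depend on the density, on $E$, on $\Theta$ or on the penalty. The proof adapts the potential-theoretic method used by \citet{gonchar} for rational approximation.

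Theorem~\ref{th:oracle} also settles the question for Gaussian location mixtures, where the limit does not even depend on the support. The approximation estimates needed here are standard moment arguments \citep{wy,mwy}.

\begin{corollary}\label{cor:gauss}
Let $f_\theta$ be the density of $\mathcal N(\theta,1)$, with $\theta$ in a compact interval. If $G_0$ dominates a positive multiple of Lebesgue measure on some interval, then, almost surely,
\[
\hK\sim\frac{\log n}{2\log\log n}.
\]
\end{corollary}

\subsection{What the fitted components estimate}

Taken together, the fitted components estimate the distribution of styles at the optimal rate. The argument follows the moment method used for binomial mixtures by \citet{tian}. Logarithmic rates for scalar power series mixtures are given by \citet{roueff}.

\begin{theorem}\label{th:w1}
For BIC and all large $n$,
\[
\sup_{G_0}\Ex\,W_1(\hG^\flat,G_0^\flat)\leq C/\log n.
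\]
If $\Theta$ has nonempty interior, then every estimator $\widehat Q_n$ satisfies $\sup_{G_0}\Ex\,W_1(\widehat Q_n,G_0^\flat)\geq c/\log n$.
\end{theorem}

This explains the exponent in Theorem~\ref{th:dim}. A sample of $n$ possessions resolves styles at the scale $1/\log n$, and a set of dimension $r$ contains of the order of $(\log n)^r$ cells of that size.

\subsection{Practical implications}

A small and stable value of $\hK$ is weak evidence that tactical types are discrete. For $[a,b]=[0.5,0.9]$, the limit in Theorem~\ref{th:const} is about $0.195$. At this rate, one more cluster requires about $170$ times more possessions. Replacing BIC by another criterion that satisfies Assumption~\ref{ass:pen} changes nothing at first order.

The use of the fitted mixture as a simulator does not require discrete types. By Theorem~\ref{th:oracle}, the law of a simulated possession is within $n^{-1/2}$ of the true law in total variation, up to logarithmic factors for BIC, for every $G_0$. These statements are asymptotic and concern global maximizers of the likelihood. They do not decide whether the four clusters of \citet{source} are discrete types.

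\section{Conclusion}\label{sec:concl}

When the mixing distribution is not finite, BIC selects the number of components needed to approximate the true density at the accuracy that the sample allows. For marked point processes with an absorbing mark, this number is controlled by the numerical rank of the moment matrix of the styles. Its growth exponent is the dimension of the continuum, and the fitted components discretize that continuum at the optimal resolution.

Two questions are left open. We have not determined whether $\hK/(\log n)^r$ converges when $r\geq2$, or when $r=1$ outside the family \eqref{eq:curve}. In addition, the two sides of Theorem~\ref{th:rank} can differ when the terminal parameters vary independently of the style. By Theorem~\ref{th:oracle}, both are now questions of deterministic approximation.

\appendix
\section{Proofs of the mathematical results}\label{sec:proofs}

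The positive constants $c$ and $C$ may change from line to line. We use two classical results repeatedly or at key steps.
\begin{itemize}
\item \emph{Richter's theorem} \citep{richter}. Given a probability measure and $k$ integrable real functions, there is a probability measure with at most $k+1$ atoms that gives these functions the same integrals. Its use to approximate mixtures follows \citet{gv}.
\item \emph{Warren's bound} (\citealp{warren}, in the form given by \citealp{gj}). If $S\geq v$, then $S$ polynomials of degree at most $\Delta$ in $v$ real variables take at most $(8e\Delta S/v)^v$ sign vectors in $\{-,0,+\}^S$. Hence they take at most $(8e\Delta S)^v$ sign vectors for every $S\geq1$.
\end{itemize}
We also use the inequalities $H^2(f,g)\leq\|f-g\|_1\leq2H(f,g)$.

\begin{proof}[Proof of Lemma~\ref{lem:an}]
Fix $\theta^*\in\Theta$ and $\varepsilon>0$. Consider a spatial factor of \eqref{eq:model}, and put $z=(u_{j,h}-u_{j-1,h})/\sqrt{t_j}$ and $\tau=\eta^{-2}$. The density of $z$ is $e^{-\tau z^2/2}/Z_I(\tau)$ on an interval $I$ that contains $0$, where $Z_I$ is the normalizing constant. For complex $\tau$ with $|\tau-\tau^*|\leq\delta<\tau^*$,
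\[
|e^{-\tau z^2/2}-e^{-\tau^*z^2/2}|\leq e^{-\tau^*z^2/2}(e^{\delta z^2/2}-1).
\]
Truncating a centered Gaussian variable to $I$ makes its modulus stochastically smaller. The mean of $e^{\delta z^2/2}$ under $\tau^*$ is therefore at most $(1-\delta/\tau^*)^{-1/2}$. It follows that, as $\delta\to0$, both $Z_I(\tau)/Z_I(\tau^*)$ and $\int_I\sup_\tau|e^{-\tau z^2/2}/Z_I(\tau)|\,dz$ tend to $1$, uniformly in $I$. The integral of the supremum of a gamma factor also tends to $1$, by dominated convergence.

Hence, on a small polydisc around $\theta^*$, the factor of a step from type $e$ to type $e'$ is holomorphic. The supremum of its modulus has integral at most $(1+\varepsilon)\Gamma^*[e,e']$, whatever the previous location. This gives $\int\sup_\theta|f_\theta|\leq\Ex_{\theta^*}(1+\varepsilon)^M$. The right side is finite for small $\varepsilon$, because $M$ has a geometric tail.
\end{proof}

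\begin{proof}[Proof of Lemma~\ref{lem:loops}]
\emph{Step 1: loops.} Let $u^*$ be the center of the pitch. A loop is a sequence of steps with transient types that leads from type $1$ at $u^*$ back to type $1$ at $u^*$. Its weight is the product of the corresponding factors of \eqref{eq:model}. We use three families of loops, in which all times equal $1$ unless stated otherwise.
\begin{enumerate}
\item Fix a type $e$ and an axis $h$, and let $u$ be $u^*$ shifted by one unit along $h$. Step to $(e,u^*)$, make four steps of type $e$, and step to $(1,u^*)$. The four steps visit $u,u,u^*,u^*$ in one loop and $u,u^*,u,u^*$ in the other. The two weights contain the same normalizing constants, so their ratio is $\exp(-1/\eta_{h,e}^2)$.
\item Step to $(e,u^*)$ in time $t\in\{1,2,4\}$, then to $(1,u^*)$. Once $\eta$ is known, the ratios of these weights give $(\rho_{e,1}-1)\log2-1/\rho_{e,2}$ and $(\rho_{e,1}-1)\log2-2/\rho_{e,2}$. These determine $\rho_{e,1}$ and $\rho_{e,2}$.
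\item Follow each cycle of \eqref{eq:cycles} while staying at $u^*$. Once $\eta$ and $\rho$ are known, the weight gives the cycle probability.
\end{enumerate}
Let $\xi\in\R^J$ collect all these weights. The formulas above recover $\vartheta$ from $\xi$, and they are analytic near the compact set of values of $\xi$.

To see that $\xi$ is an analytic function of $\vartheta$, put
\begin{equation}\label{eq:gauge}
v_1=1,\qquad v_e=\Gamma[1,e]\quad(2\leq e\leq E),\qquad\widetilde\Gamma[e,e']=v_e\Gamma[e,e']/v_{e'}\quad(1\leq e,e'\leq E).
\end{equation}
Each entry of $\widetilde\Gamma$ equals $1$, one of the numbers \eqref{eq:cycles}, or a ratio of two of them. The products of $\Gamma$ and of $\widetilde\Gamma$ along any closed path are equal.

\emph{Step 2: moments as values of a density.} Consider the path that first steps to $(1,u^*)$ in time $1$ and then runs $\alpha_j$ times through loop $j$, for each $j$. It has $m\leq1+6|\alpha|$ steps. Let $w^*\in\R^{3m}$ list its times and locations. Let $F_G(w)$ be the density of the first $m$ times and locations under $f_G$, on the event that the first $m$ types are those of this path. Then
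\[
F_G(w^*)=\int\Gamma[0,1]\,\beta(\vartheta)\,\xi(\vartheta)^\alpha\,dG,
\]
where $\beta$ is the density of the time and location of the first step, averaged over $U_0$. The function $F=F_G-F_{G'}$ satisfies $\|F\|_1\leq\varepsilon$, since it is a difference of marginals.

Each factor of \eqref{eq:model} involves at most five coordinates of $w$, and these take finitely many values at $w^*$. By compactness of $\Theta$ and of the pitch, there is a radius $r_0$ such that every factor is holomorphic and bounded by $C$ within distance $r_0$ of these values. So $F$ is holomorphic and bounded by $C^m$ on the polydisc of radius $r_0$ around $w^*$, and $r_0$ does not depend on $m$.

\emph{Step 3: from the integral to a point.} Translate $w^*$ to $0$ and rescale so that the polydisc has radius $24$. Then $\int_{[-1,1]^{3m}}|F|\leq C^m\varepsilon$. Expand $F$ on this cube in products of Legendre polynomials $P_k$, which are bounded by $1$. The coefficients are $c_k=\prod_j(k_j+\frac12)\int FP_k$, for $k\in\mathbb N^{3m}$. Hence
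\[
|c_k|\leq C^m2^{|k|}\varepsilon.
\]
The Taylor coefficient of $w^l$ in $F$ is at most $C^m24^{-|l|}$ in modulus, and $\int w^lP_k=0$ unless $l\geq k$ coordinatewise. Since $2k_j+1\leq3^{k_j}$, we also have
\[
|c_k|\leq C^m3^{|k|}\sum_{l\geq k}24^{-|l|}\leq C^m8^{-|k|}.
\]
The geometric mean of the two bounds is $C^m2^{-|k|}\sqrt\varepsilon$. Summing over $k$ gives $|F(0)|\leq C^m\sqrt\varepsilon$, which is \eqref{eq:mom}.

\emph{Step 4: Wasserstein distance.} Let $\varphi$ be a bounded Lipschitz function of $\vartheta$. Then $\varphi/\beta$ is a Lipschitz function of $\xi$, which we extend to a cube. By Jackson's theorem, it is uniformly within $C/m$ of a polynomial of degree at most $m$ in each variable. This polynomial is bounded on the cube, so the sum of the moduli of its coefficients is at most $C^m$. By \eqref{eq:mom},
\[
\Big|\int\Gamma[0,1]\,\varphi(\vartheta)\,d(G-G')\Big|\leq C/m+C^m\sqrt\varepsilon.
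\]
The choice $m=\lceil c\log(1/\varepsilon)\rceil$ with $c$ small gives the bound $C/\log(1/\varepsilon)$. The constant depends on $\varphi$ only through its supremum and its Lipschitz constant.

The same argument applies with any type $e\leq E$ in place of type $1$. Indeed, by \eqref{eq:gauge} and its analogue at $e$, the cycle probabilities based at $1$ and at $e$ are analytic functions of each other. Summing over $e$ replaces $\Gamma[0,1]$ by $\Pp_\theta(M\geq2)$, which is bounded away from zero. The case $\varphi=1$ controls the normalization, and Kantorovich duality gives \eqref{eq:w1}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
Let $\Phi(y)=(y^\alpha)_\alpha\in\ell^2$, so that $\bM_Q=\int\Phi\Phi^\top dQ$. By the min--max principle, for every finite-dimensional subspace $\mathcal V$,
\begin{equation}\label{eq:minmax}
\int\operatorname{dist}(\Phi(y),\mathcal V)^2\,dQ(y)\leq e^{-t}\quad\Longrightarrow\quad\rk_Q(t)\leq\dim\mathcal V.
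\end{equation}
Take for $\mathcal V$ the span of the coordinates with $\max_j\alpha_j\leq Ct$. This gives the upper bound in the first statement. The lower bound holds because $\bM_Q[0,0]=1$.

For the second statement, partition $\mathcal S$ into finitely many Borel sets $\mathcal S_i$, on each of which a Taylor series of $F$ converges geometrically. Truncate these series at degree $m$ in each variable and expand them in monomials. We obtain linear maps $A_i$ on $\ell^2$ with $\|A_i\|\leq e^{Cm}$ and $\|F-A_i\Phi\|\leq C2^{-m}$ on $\mathcal S_i$. Let $\Pi$ be the projection on the eigenvectors of $\bM_Q$ whose eigenvalues $\lambda_j$ exceed $e^{-t'}$. Since
\[
\sum_j\sqrt{\lambda_j}=\operatorname{tr}\bM_Q^{1/2}\leq\sum_\alpha\bM_Q[\alpha,\alpha]^{1/2}\leq2^q,
\]
we have $\int\|\Phi-\Pi\Phi\|^2dQ=\sum_{\lambda_j\leq e^{-t'}}\lambda_j\leq2^qe^{-t'/2}$. Define $\widetilde F=A_i\Pi\Phi$ on $\mathcal S_i$. Its values span a space of dimension at most $C\rk_Q(t')$, and
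\[
\int\|F-\widetilde F\|^2dQ\leq C4^{-m}+Ce^{Cm-t'/2}.
\]
It remains to take $m=\lceil C_1t\rceil$ and $t'=C_2t$, with $C_1$ and then $C_2$ large.

For the third statement, apply the second one to the composition of the given map with the map $\Phi$ of the target space, and use \eqref{eq:minmax}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lr}]
Put $L=\log N$, $s_G=f_G/g-1$ and $\varphi(s)=\min(s^2,|s|)$. As in \citet{vdg}, we work with the midpoint of $f_G$ and $g$ and split the model into shells. Let
\[
\psi(s)=\log(1+s/2),\qquad Z_n(G)=\sum_{i\leq n}\psi(s_G(X_i)).
\]
By concavity, $\ell_n(G)-\ell_n(G_0)\leq2Z_n(G)$.

\emph{Step 1: finite-dimensional approximation.} Partition $\Theta$ into Borel sets $\Theta_1,\dots,\Theta_I$, each contained in a polydisc of Assumption~\ref{ass:an} with its radii halved. Let $\theta_i$ be the center of that polydisc. By Cauchy's estimates, there is an integrable function $\bar f$ such that
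\begin{equation}\label{eq:taylor}
\Big|f_\theta-\sum_{\max_j\alpha_j<m}c_{i,\alpha}\,(\theta-\theta_i)^\alpha\Big|\leq2^{-m}\bar f\qquad(\theta\in\Theta_i,\ m\geq1),
\end{equation}
where the functions $c_{i,\alpha}$ are the Taylor coefficients. Take $m=\lceil10\log_2N\rceil$ and $D=Im^p\leq CL^p$. Let $b(G)\in\R^D$ have the coordinates $\int_{\Theta_i}(\theta-\theta_i)^\alpha d(G-G_0)$. Then $s_G$ differs from a linear function of $b(G)$ by at most $2N^{-10}\bar f/g$.

\emph{Step 2: coordinates on a shell.} For $R=1,2,4,\dots$, let $\mathcal H_R$ be the set of finitely supported $G$ such that
\[
R\leq1+NH^2(f_G,g)<2R.
\]
Only the $O(L)$ shells with $R\leq1+2N$ can be nonempty. Since $\varphi(s)\leq6(\sqrt{1+s}-1)^2$ for $s\geq-1$, we have $N\Ex\varphi(s_G)\leq12R$ on $\mathcal H_R$.

In the linear span of $b(\mathcal H_R)$, choose a basis $b(G_1),\dots,b(G_{D'})$, with $G_l\in\mathcal H_R$, whose determinant has at least half the largest possible modulus (a barycentric spanner; \citealp{ak}). By Cramer's rule, every $G\in\mathcal H_R$ satisfies
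\[
b(G)=\sum_{l\leq D'}y_l(G)\,b(G_l),\qquad|y_l(G)|\leq2,
\]
where each $y_l$ is a linear function of $b$, which we extend to $\R^D$. Put
\[
s_l=s_{G_l},\qquad s_0=N^{-5}\bar f/g,\qquad U=s_0+\sum_{1\leq l\leq D'}|s_l|,\qquad\epsilon=(D^3RL^4)^{-1}.
\]
For large $N$ we have $\epsilon\geq N^{-2}$, and Step 1 gives
\[
\Big|s_G-\sum_{l\geq1}y_l(G)s_l\Big|\leq2(1+2D)N^{-10}\bar f/g\leq\epsilon s_0/2.
\]
In particular $|s_G|\leq2U$.

\emph{Step 3: oscillation.} Let $G,G'\in\mathcal H_R$ satisfy $|y(G)-y(G')|_\infty\leq\epsilon$. Then $|s_G-s_{G'}|\leq\epsilon U$. Since $|\psi'(s)-\frac12|\leq\frac12\min(|s|,1)$ for $s\geq-1$,
\[
\big|\psi(s_G)-\psi(s_{G'})-\tfrac12(s_G-s_{G'})\big|\leq\epsilon\,\varphi(U).
\]
Hence $|Z_n(G)-Z_n(G')|\leq\epsilon W_R$ for all $n\leq N$, where
\[
W_R=\sum_{l\geq1}\max_{n\leq N}\Big|\sum_{i\leq n}s_l(X_i)\Big|+\sum_{i\leq N}\big\{s_0(X_i)+\varphi(U(X_i))\big\}.
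\]
For $l\geq1$, the variable $s_l(X_i)$ is centered. Split it according to whether its modulus exceeds $1$, and center both parts. Doob's inequality for the small part and the triangle inequality for the large part bound the mean of each maximum by $C(\sqrt R+R)$. Moreover, $\varphi(U)\leq(D+1)^2\sum_{l\geq0}\varphi(s_l)$. Therefore $\Ex W_R\leq CD^3R$. By Markov's inequality, $\epsilon W_R\leq1$ for all shells at once, outside an event of probability at most $CL^{-3}$.

\emph{Step 4: counting.} Let $G\in\cG_K$, and fix which set $\Theta_i$ contains each atom. There are $I^K$ choices. Then $y_l(G)$ is a polynomial of degree at most $pm$ in the $K(p+1)$ weights and coordinates of the atoms. Consider the polynomials $y_l-j\epsilon$ for $l\leq D'$ and integers $|j|\leq2/\epsilon+1$. Two elements of $\mathcal H_R$ that give them the same signs have coordinates within $\epsilon$ of each other. By Warren's bound, $\mathcal H_R\cap\cG_K$ thus contains an $\epsilon$-net, for the coordinates $y$, with at most $(RL)^{C_0K}$ elements. For $K\geq D$, we use instead one $\epsilon$-net of the whole shell, which has at most $(4/\epsilon+2)^D\leq(RL)^{C_0D}$ elements. All these nets are deterministic.

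\emph{Step 5: conclusion.} We have $H((f+g)/2,g)\geq H(f,g)/4$, so
\[
\Ex\,e^{\psi(s_{G'})/2}=1-\tfrac12H^2\big((f_{G'}+g)/2,g\big)\leq e^{-H^2(f_{G'},g)/32}.
\]
By the maximal inequality for nonnegative supermartingales, with probability at least $1-e^{-x}$,
\[
Z_n(G')\leq2x-nH^2(f_{G'},g)/16\qquad\text{for all }n.
\]
Apply this to every element of every net, with $x=(C_0+3)K'\log(RL)$ and $K'=\min(K,D)$. The total probability of failure is at most $\sum_R\sum_{K'}(RL)^{-3K'}\leq CL^{-3}$. Outside this event and that of Step 3, every $G\in\mathcal H_R\cap\cG_K$ and every $n\in[N/2,N]$ satisfy
\[
\ell_n(G)-\ell_n(G_0)\leq2-\frac{R-1}{16}+CK'\log(RL).
\]
Finally, $CK'\log R\leq R/32+CK'\log(32CK')$ and $\log K'\leq\log D\leq C\log L$. The right side is therefore at most $CK\log L-R/32$. Since $R>NH^2(f_G,g)/2$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:oracle}]
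By Richter's theorem, some $G\in\cG_{D+1}$ satisfies $b(G)=0$, in the notation of the previous proof. By \eqref{eq:taylor}, $\|f_G-g\|_1\leq CN^{-10}$. Hence $K^*(1/N)\leq C(\log N)^p$, which gives the last claim.

Let $K_N=K^*(N^{-1/2-\delta/2})$, and let $G_N\in\cG_{K_N}$ achieve this accuracy. The laws of $N$ observations under $g$ and under $f_{G_N}$ are within $N^{-\delta/2}$ in total variation. Let $\mathcal A$ be the event that $\ell_n(G_N)-\ell_n(G_0)<-1$ for some $n\leq N$. Stopping at the first such $n$ gives $\Pp_{G_N}(\mathcal A)\leq e^{-1}\Pp_{G_0}(\mathcal A)$. Therefore $\Pp_{G_0}(\mathcal A)\leq2N^{-\delta/2}$.

By definition, $\ell_n(\hG)-a_n\hK\geq\ell_n(G_N)-a_nK_N$. Outside $\mathcal A$ and the exceptional event of Lemma~\ref{lem:lr}, this gives
\begin{equation}\label{eq:basic}
(a_n-C\log\log N)\,\hK+\frac{N}{64}H^2(f_{\hG},g)\leq a_nK_N+1\qquad\text{for all }n\in[N/2,N].
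\end{equation}
The exceptional probabilities are summable along $N=2^j$, so \eqref{eq:basic} holds almost surely for all large $j$. For such $N$ and $n$ we have $K_N\leq K^*(n^{-1/2-\delta})$. Since $a_n/\log\log n\to\infty$, both upper bounds follow. Since $a_nK_N=n^{o(1)}$, we also get $H(f_{\hG},g)\leq n^{-1/2+\delta}$ for large $n$, which gives the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rank}]
By Theorem~\ref{th:oracle}, it suffices to prove that, for small $\varepsilon$,
\begin{equation}\label{eq:kstar}
c\,\rk_{Q_0}\big(c\log(1/\varepsilon)\big)\leq K^*(\varepsilon)\leq C\,\rk_{Q_0^+}\big(C\log(1/\varepsilon)\big).
\end{equation}

\emph{Lower bound.} We compare a moment matrix with a matrix of low rank, as \citet{mwy} do with trigonometric moments. Let $G\in\cG_K$ satisfy $H(f_G,g)\leq\varepsilon$. Rescale $\xi$ so that it takes values in $[0,1/2]^J$, and let
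\[
\mathbf A_G=\int\Gamma[0,1]\,\beta(\vartheta)\,\Phi(\xi)\Phi(\xi)^\top dG.
\]
This operator has rank at most $K$. By \eqref{eq:mom}, an entry of $\mathbf A_G-\mathbf A_{G_0}$ of total degree $k$ is at most $\min(C^{1+k}\sqrt\varepsilon,\,C2^{-k})$ in modulus. Taking a weighted geometric mean bounds it by $C\varepsilon^{c}(3/4)^k$. Summing over the entries gives $\|\mathbf A_G-\mathbf A_{G_0}\|\leq C\varepsilon^c$. Hence $\mathbf A_{G_0}$ has at most $K$ eigenvalues larger than $C\varepsilon^c$.

Let $Q_\xi$ be the law of $\xi$ under $G_0$. Since $\Gamma[0,1]\beta$ is bounded away from zero, $\mathbf A_{G_0}-c\,\bM_{Q_\xi}$ is positive semidefinite. Thus $K\geq\rk_{Q_\xi}(c\log(1/\varepsilon))$. The measure $Q_0$ is an analytic image of $Q_\xi$, so the third part of Lemma~\ref{lem:rank} gives the lower bound.

\emph{Upper bound.} Split the possessions into $E^2+1$ classes $\mathcal X_j$. One class is $\{M=1\}$. The others are given by the first and last transient types $(s_1,s_{M-1})=(e,e')$. By \eqref{eq:gauge},
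\[
f_\theta=\sum_jw_j(\theta)\,\mathbf 1_{\mathcal X_j}\,F(\vartheta^+).
\]
Here $w_j=\Gamma[0,E+1]$ for the first class and $w_j=\Gamma[0,e]\Gamma[e',E+1]v_{e'}/v_e$ for the others. The function $F(\vartheta^+)$ is the product of $\prod_{i=2}^{M-1}\widetilde\Gamma[s_{i-1},s_i]$ and of all the time and space factors.

By \eqref{eq:gauge} again, $(\vartheta^+,v_2,\dots,v_E,\Gamma[0,1],\dots,\Gamma[0,E])$ is a system of analytic coordinates for $\theta$. Hold all but $\vartheta^+$ fixed. Since the $w_j$ are positive and analytic, Lemma~\ref{lem:an} shows that $F$ is an analytic map into $L^1$ near each point of $\vartheta^+(\Theta)$.

Let $\widetilde F$ be given by Lemma~\ref{lem:rank} for $Q_0^+$, and put $\widetilde f_\theta=\sum_jw_j(\theta)\mathbf 1_{\mathcal X_j}\widetilde F(\vartheta^+)$. These functions lie in a space of dimension at most $C\rk_{Q_0^+}(Ct)$, and $\int\|f_\theta-\widetilde f_\theta\|_1dG_0\leq Ce^{-t/2}$. Apply Richter's theorem to the coordinates of $\widetilde f_\theta$ and to the function $\|f_\theta-\widetilde f_\theta\|_1$. We obtain a measure $G$ with at most $C\rk_{Q_0^+}(Ct)$ atoms such that
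\[
H^2(f_G,g)\leq\|f_G-g\|_1\leq2\int\|f_\theta-\widetilde f_\theta\|_1\,dG_0\leq Ce^{-t/2}.
\]
The choice $t=5\log(1/\varepsilon)$ completes the proof of \eqref{eq:kstar}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dim}]
\emph{First statement.} The measure $Q_0^+$ is an analytic image of a measure on $\R^r$, so $\rk_{Q_0^+}(t)\leq Ct^r$ by Lemma~\ref{lem:rank}. Both upper bounds follow from \eqref{eq:kstar} and Theorem~\ref{th:oracle}.

The set where $\vartheta\circ\Psi$ has rank $r$ is a countable union of balls on which this map is bi-Lipschitz. Hence $Q$ dominates a nonzero measure with bounded density carried by one of these balls. Its image $Q_1$ satisfies $Q_1\leq CG_0^\flat$ and gives mass at most $Cu^r$ to every ball of radius $u$. For $u=cK^{-1/r}$, any $K$ balls of radius $u$ miss half the mass of $Q_1$. Therefore $W_1(G^\flat,G_0^\flat)\geq cK^{-1/r}$ for every $G\in\cG_K$. On the other hand, Theorem~\ref{th:oracle} and \eqref{eq:w1} give $W_1(\hG^\flat,G_0^\flat)\leq C/\log n$ for large $n$. Thus $\hK\geq c(\log n)^r$.

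\emph{Second statement.} Let $\mathcal U_i$ be the uniform distribution on the grid $\{j2^{-i-1}:0\leq j\leq2^i\}^d$, and let
\[
Q=\sum_{i\geq1}\pi_i\,\mathcal U_i,\qquad\pi_i\propto\exp(-2^{id/s}).
\]
For large $t$, let $i$ be the largest index with $2^{id/s}\leq2t$. The terms beyond $i$ contribute to $\bM_Q$ an operator of trace at most $Ce^{-2t}\leq e^{-t}$. The grids are nested, so the other terms contribute an operator of rank at most $(2^i+1)^d$. Hence $\rk_Q(t)\leq Ct^s$.

The Lagrange polynomials of the $i$th grid have coefficients bounded by $C^{2^i}$. So every polynomial $P$ of degree at most $2^i$ in each variable, with coefficient vector of norm $1$, satisfies $\int P^2d\mathcal U_i\geq C^{-2^i}$. Since $s\leq d$, this gives $\rk_Q(C2^{id/s})\geq2^{id}$ for every $i$. Hence $\rk_Q(t)\geq ct^s$.

Now send $Q$ by an invertible affine map into a small cube of styles, keeping the other coordinates of $\theta$ fixed at an interior point of $\Theta$. Lemma~\ref{lem:rank} and Theorem~\ref{th:rank} give the result.
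\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:const}]
We use the following facts of potential theory (\citealp[Section~II.5]{st}; \citealp[Section~II.2]{lv}). For $R>b$ and $z,x\in(-R,R)$, let
\[
\mathfrak g_R(z,x)=\log\Big|\frac{R^2-xz}{R(z-x)}\Big|
\]
be the Green function of the disc of radius $R$. The Green equilibrium measure $\omega_R$ of $[a,b]$ is the probability measure with density proportional to $\{(x-a)(b-x)(R^2-ax)(R^2-bx)\}^{-1/2}$. Its potential $\int\mathfrak g_R(z,x)\,d\omega_R(x)$ is at most $\Lambda_R$, with equality on $[a,b]$, where
\[
\Lambda_R=\frac\pi2\,\frac{\mathcal K(\sqrt{1-k_R^2})}{\mathcal K(k_R)},\qquad k_R=\frac{R(b-a)}{R^2-ab},
\]
is the modulus of the disc slit along $[a,b]$. The function $\Lambda_R$ is continuous in $R$, and $k_{\sqrt b}=k$. We shall prove that
\begin{equation}\label{eq:sharp}
K^*(\varepsilon)\sim\frac{\log(1/\varepsilon)}{2\Lambda_{\sqrt b}}\qquad(\varepsilon\to0).
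\end{equation}
Letting $\delta\to0$ in Theorem~\ref{th:oracle} then gives $\hK/\log n\to1/(4\Lambda_{\sqrt b})$, as claimed.

\emph{Lower bound.} Let $V$ be the number of events of type $1$ in a possession. For every $\theta\in\Theta$, on or off the curve, the Markov property gives
\[
\Pp_\theta(V=m+1)=\Pp_\theta(V\geq1)\,(1-\sigma(\theta))\,\sigma(\theta)^m\qquad(m\geq0).
\]
Under $g$, these probabilities are the moments $\nu_m\leq b^m$ of a measure $\nu$ on $[a,b]$ whose density is bounded away from zero. Under $f_G$ with $G\in\cG_K$, they are the moments $\widetilde\nu_m$ of a positive measure $\widetilde\nu$ on $(0,1)$ with at most $K$ atoms. If $H(f_G,g)\leq\varepsilon<1$, then $|\sqrt{\nu_m}-\sqrt{\widetilde\nu_m}|\leq\varepsilon$ for all $m$.

We first remove the atoms with long tails. Let $m_*$ be the largest integer with $b^{m_*}\geq\varepsilon^2$. Then
\[
|\nu_m-\widetilde\nu_m|\leq3\varepsilon b^{m/2}\quad(m\leq m_*),\qquad\widetilde\nu_{m_*}\leq4b^{m_*}\leq C\varepsilon b^{m_*/2}.
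\]
Let $\nu'$ be the restriction of $\widetilde\nu$ to $(0,\sqrt b\,]$. The number $\widetilde\nu_{m_*}b^{(m-m_*)/2}$, which is at most $C\varepsilon b^{m/2}$, bounds $\widetilde\nu_m-\nu'_m$ for $m\leq m_*$ and bounds $\nu'_m$ for $m>m_*$. Also, $\nu_m\leq\varepsilon b^{m/2}$ for $m>m_*$. Therefore
\begin{equation}\label{eq:allm}
|\nu_m-\nu'_m|\leq C\varepsilon b^{m/2}\qquad\text{for all }m\geq0.
\end{equation}
Fix $R>\sqrt b$, and let $B(z)=\prod_jR(z-z_j)/(R^2-z_jz)$, where the $z_j$ are the atoms of $\nu'$. The function $B^2$ is bounded by $1$ on the disc of radius $R$, so its $m$th Taylor coefficient is at most $R^{-m}$ in modulus. By \eqref{eq:allm},
\[
\int B^2d\nu=\int B^2d(\nu-\nu')\leq C_R\,\varepsilon.
\]
The relative entropy of $\omega_R$ with respect to $\nu$ is finite. By Jensen's inequality,
\[
\log\int B^2d\nu\geq\int\log B^2\,d\omega_R-\int\log\frac{d\omega_R}{d\nu}\,d\omega_R\geq-2K\Lambda_R-C_R.
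\]
Hence $2K\Lambda_R\geq\log(1/\varepsilon)-C_R$. Letting $\varepsilon\to0$ and then $R\downarrow\sqrt b$ gives the lower bound in \eqref{eq:sharp}.

\emph{Upper bound.} Fix $R\in(b,\sqrt b)$, and let $Q$ be the law of $\sigma$ under $G_0$. Choose distinct points $x_1,\dots,x_{2K-1}\in[a,b]$ whose empirical measures converge to $\omega_R$ as $K\to\infty$. Put
\[
w(z)=\prod_j(R^2-x_jz),\qquad B(z)=\frac{\prod_jR(z-x_j)}{w(z)}.
\]
The kernel $\mathfrak g_R$ is nonnegative and jointly lower semicontinuous, and the potential of $\omega_R$ equals $\Lambda_R$ on $[a,b]$. Hence $\max_{[a,b]}|B|\leq e^{-2K\Lambda_R+o(K)}$.

Gaussian quadrature for the positive measure $dQ/w$ gives a positive measure $Q'$ with $K$ atoms in $[a,b]$ such that $\int(P/w)\,d(Q-Q')=0$ whenever $\deg P\leq2K-1$. The choice $P=w$ shows that $Q'$ is a probability measure. Now let $P$ be the polynomial of degree at most $2K-2$ that interpolates $z^mw(z)$ at the $x_j$. Hermite's formula gives
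\[
x^m-\frac{P(x)}{w(x)}=\frac1{2\pi i}\oint_{|z|=R}\frac{B(x)}{B(z)}\,\frac{z^m}{z-x}\,dz\qquad(x\in[a,b]).
\]
Since $|B|=1$ on the circle, we obtain, uniformly in $m\geq0$,
\begin{equation}\label{eq:quad}
\Big|\int x^m\,d(Q-Q')\Big|\leq R^me^{-2K\Lambda_R+o(K)}.
\end{equation}

Let $G\in\cG_K$ be the measure on the curve that corresponds to $Q'$. Let $\iota=1$ if the last transient event has type $1$, and $\iota=0$ otherwise. Along the curve, $f_\theta$ depends on $y$ only through $y^{V-\iota}(1-y)^\iota$. So $H(f_G,g)$ is the Hellinger distance between the two laws of $(V,\iota)$. The probability $p_1=\Pp_\theta(V\geq1)$ is constant along the curve, and
\[
\Pp_\theta(V=m+1,\iota=1)=p_1\sigma^m(1-\sigma/\kappa),\qquad\Pp_\theta(V=m+1,\iota=0)=p_1\sigma^{m+1}(1/\kappa-1).
\]
Under $g$, each of these events has probability at least $cb^m/(m+1)$, unless it is null on the whole curve. Bounding $H^2$ by the chi-square divergence and using \eqref{eq:quad}, we get
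\[
H^2(f_G,g)\leq e^{-4K\Lambda_R+o(K)}\sum_{m\geq0}(m+1)(R^2/b)^m=e^{-4K\Lambda_R+o(K)}.
\]
Letting $K\to\infty$ and then $R\uparrow\sqrt b$ completes the proof of \eqref{eq:sharp}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
Assumption~\ref{ass:an} holds. Translate so that $G_0$ has mean zero. Let $\phi$ be the standard Gaussian density and $\mathrm{He}_j$ the monic Hermite polynomials, so that $f_\theta/\phi=\sum_j\theta^j\mathrm{He}_j/j!$. By Jensen's inequality, $g\geq c\phi$. Gaussian quadrature gives $G\in\cG_K$ with the same moments as $G_0$ up to order $2K-1$. Then
\[
H^2(f_G,g)\leq C\int\frac{(f_G-g)^2}{\phi}\leq\sum_{j\geq2K}\frac{C^j}{j!}\leq\frac{C^K}{(2K)!}.
\]

Conversely, let $G\in\cG_K$. Let $P$ be a monic polynomial of degree $K$ that vanishes at the atoms of $G$ and has all its zeros in $\Theta$. By the extremal property of Legendre polynomials, $\int P^2dG_0\geq c^K$. Write $P^2=\sum_jp_j\theta^j$, so that $\sum_j|p_j|\leq C^K$, and put $T=\sum_jp_j\mathrm{He}_j$. We have $\Ex_\theta\mathrm{He}_j=\theta^j$ and $\Ex_\theta\mathrm{He}_j^2=\sum_i\binom ji^2i!\,\theta^{2(j-i)}\leq C^jj!$. By the Cauchy--Schwarz inequality,
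\[
c^K\leq\int T\,(g-f_G)\leq H(f_G,g)\,C^K\sqrt{(2K)!}.
\]
Thus $\min_{G\in\cG_K}H(f_G,g)=\exp\{-(1+o(1))K\log K\}$, so $K^*(\varepsilon)\sim\log(1/\varepsilon)/\log\log(1/\varepsilon)$. Theorem~\ref{th:oracle} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:w1}]
Take $N=n$ and $\delta=1/4$ in \eqref{eq:basic}. This inequality fails with probability at most $C(\log n)^{-3}$, uniformly in $G_0$. Also, $n_{\rm tot}\geq n$ and $\Pp(n_{\rm tot}>n^2)\leq C/n$. Outside these events, $\|f_{\hG}-g\|_1\leq n^{-1/4}$ for large $n$. The upper bound follows from \eqref{eq:w1}, because $W_1$ is bounded.

For the lower bound, fix a short segment in the interior of $\Theta$ along which only $\rho_{1,2}$ varies. Take it short enough for a single expansion of the form \eqref{eq:taylor} to hold on it. Place the mass $2^{1-m}\binom mj$ at the $j$th of $m+1$ equally spaced points of the segment, for $0\leq j\leq m$. Let $G$ and $G'$ be the probability measures formed by the even and by the odd values of $j$. Their supports are at distance at least $c/m$, so $W_1(G^\flat,G'^\flat)\geq c/m$. Their moments of order less than $m$ agree, so $\|f_G-f_{G'}\|_1\leq C2^{-m}$. For $m=\lceil2\log_2n\rceil$, the laws of the two samples are within $C/n$ in total variation. Le Cam's two-point bound completes the proof.
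\end{proof}

\end{document}
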